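# No constant-factor cut condition for k-connected orientations and packings

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a graph $(tk,t)$-connected if it has more than $k$ nodes and the deletion of any $j<k$ nodes leaves a $t(k-j)$-edge-connected graph. The case $t=2$ is necessary for the existence of a $k$-node-connected orientation. Frank conjectured that it is also sufficient, and Durand de Gevigney disproved this. We show that no constant can replace 2. For every $t\ge 2$ and every $k>t^t$ there is a $(tk,t)$-connected graph, with parallel edges, that has no $k$-connected orientation, and not even a rooted one from a specified root. The same graph has no two edge-disjoint $k$-connected spanning subgraphs, and neither does the digraph obtained by directing its edges both ways. Thus three results on edge-connectivity fail for node-connectivity even up to a constant factor in the cut condition. When $k$ is part of the input and parallel edges are allowed, we also prove that it is NP-hard to approximate the maximum number of edge-disjoint $k$-connected spanning subgraphs within any constant factor. For orientations of mixed graphs, we show that a sufficient factor in the cut condition must be of order at least $\sqrt{k}$.

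## 1 Introduction

Let $G=(V,E)$ be an undirected graph. Parallel edges are allowed unless a graph is said to be simple. A graph (digraph) is **$k$-connected** if it has more than $k$ nodes and remains connected (strongly connected) after the deletion of fewer than $k$ nodes. A digraph is **rooted $k$-connected from** a node $r$ if it contains $k$ openly disjoint paths from $r$ to every other node. It is **rooted $k$-connected to** $r$ if its reverse is rooted $k$-connected from $r$. We write $\overleftrightarrow G$ for the digraph obtained by replacing each edge of $G$ by two oppositely directed edges.

We consider two problems: finding a $k$-connected orientation of a graph, and finding two edge-disjoint $k$-connected spanning subgraphs of a graph or digraph. For edge-connectivity, both have a solution as soon as every cut exceeds the requirement by a constant factor.

**Theorem 1.1** (Nash-Williams [12]). *A graph has a $k$-edge-connected orientation if and only if it is $2k$-edge-connected.*

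**Theorem 1.2** (Nash-Williams [13], Tutte [16]). *A $2k$-edge-connected graph has $k$ edge-disjoint spanning trees. Hence a $4k$-edge-connected graph has two edge-disjoint $k$-edge-connected spanning subgraphs.*

The directed counterpart of Theorem 1.2 appears in a recent preprint.

**Theorem 1.3** (Bang-Jensen, Jian, Lu and Wang [3]). *A $3k$-edge-connected digraph has $k$ edge-disjoint strongly connected spanning subgraphs. Hence a $6k$-edge-connected digraph has two edge-disjoint $k$-edge-connected spanning subgraphs.*

For node-connectivity, a cut that remains after the deletion of $j$ nodes has requirement $k-j$. Accordingly, we call a graph or digraph $G$ on more than $k$ nodes **$(tk,t)$-connected** if

$$G-Z \text{ is } t(k-|Z|)\text{-edge-connected for every } Z\subseteq V \text{ with } |Z|<k. \tag{1}$$

This is the all-pairs form of the $(tk,g)$-connectivity studied by Frank [8], with $g\equiv t$. Both of our problems require (1) with $t=2$.

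Frank [6, Conjecture 7.8] conjectured that every $(2k,2)$-connected graph has a $k$-connected orientation. Thomassen [15] proved this for $k=2$. Durand de Gevigney [5] disproved it for $k\ge 3$ and showed that the orientation problem is then NP-hard. Hörsch and Szigeti [11] proved NP-hardness for mixed graphs already when $k=2$. These results concern exact characterizations. They leave open whether (1) is sufficient with some larger constant $t$.

There are several reasons to expect such a constant. Frank [8] proved that the natural cut inequalities describe the convex hull of the rooted $k$-connected subgraphs of a digraph. Under (1), the vector with all entries $1/t$ satisfies these inequalities in $\overleftrightarrow G$. So there is a random rooted $k$-connected subgraph of $\overleftrightarrow G$ that uses each directed edge with probability only $1/t$. Belgi and Nutov [4] showed that the cut relaxation of the cheapest $k$-connected spanning subgraph problem has a constant integrality gap. Finally, Garamvölgyi, Jordán, Király and Villányi [9] proved that node-connectivity $O(k^2)$ forces both a $k$-connected orientation and two edge-disjoint $k$-connected spanning subgraphs of an undirected graph. Their constants were improved in [2].

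The aim of this paper is to show that there is no such constant. We prove three results.

**(A)** For every $t\ge2$ and $k>t^t$ there is a $(tk,t)$-connected graph $G$ with no $k$-connected orientation. Moreover, neither $G$ nor $\overleftrightarrow G$ has two edge-disjoint $k$-connected spanning subgraphs. Hence a sufficient factor in (1) must be at least $(1-o(1))\ln k/\ln\ln k$ for each of the three problems. An additional additive constant in the connectivity does not help either (Theorem 3.4).

**(B)** For every fixed $p$, with $k$ part of the input, it is NP-hard to distinguish graphs that have $p$ edge-disjoint spanning subgraphs, each with a $k$-connected orientation, from graphs that have neither a $k$-connected orientation nor two edge-disjoint $k$-connected spanning subgraphs (Theorem 3.6).

**(C)** For orientations of mixed graphs, the analogue of (1) is insufficient whenever $k>2t^2$ (Theorem 4.1).

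The graphs in (A) and (B) have parallel edges. They come from a statement about augmenting the connectivity of a simple graph by one (Theorem 3.3). The proofs of (A) and (C) use only Menger's theorem, and (B) also uses a hardness theorem of Guruswami and Lee [10]. Theorems 1.1–1.3 are quoted only for comparison.

## 2 Preliminaries on bi-sets and cut conditions

We follow the terminology of [8]. A **bi-set** is a pair $X=(X_O,X_I)$ with $X_I\subseteq X_O\subseteq V$. It is **nontrivial** if $X_I\ne\emptyset$ and $X_O\ne V$. Its **wall** is $X_O-X_I$, and $\mu(X)$ denotes the size of the wall.

For a digraph $D$, let $\varrho_D(X)$ be the number of edges from $V-X_O$ to $X_I$. For a graph or undirected edge set $G$, let $d_G(X)$ be the number of edges between these two sets. For undirected graphs, condition (1) is equivalent to

$$d_G(X)\ge t\,(k-\mu(X))\quad\text{for every nontrivial bi-set } X. \tag{2}$$

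Note that $G$ is $(tk,t)$-connected if and only if $\overleftrightarrow G$ is.

**Proposition 2.1.** *If a digraph $D$ is rooted $k$-connected from $r$, then*

$$\varrho_D(X)+\mu(X)\ge k \tag{3}$$

*holds for every bi-set $X$ with $X_I\neq\emptyset$ and $r\notin X_O$. If $D$ is $k$-connected, then it is rooted $k$-connected from and to every node, and (3) holds for every nontrivial bi-set.*

**Proof.** Take $k$ openly disjoint paths from $r$ to a node of $X_I$. Each of them contains either a node of the wall or an edge from $V-X_O$ to $X_I$. This gives (3). The second statement follows from the first and Menger's theorem. •

## 3 Orientations and packings in undirected graphs

### 3.1 A graph built from forbidden patterns

Let $s\ge2$ be an integer. A **pattern system** of order $s$ consists of a finite index set $I$, an $s$-element set $J_i$ for each $i\in I$, and a family $W$ of patterns. A **pattern** is a set of $s$ pairs $(i,j)$, with $i\in I$ and $j\in J_i$, whose first coordinates are distinct.

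A **selection** is a function $\alpha$ with $\alpha(i)\in J_i$ for each $i\in I$. It **contains** a pattern $w$ if $\alpha(i)=j$ for every $(i,j)\in w$. The system is **unavoidable** if every selection contains a member of $W$.

Given a pattern system and an integer $k$ with

$$h:=k-1\ \ge\ \max\{|W|,\,s+1\}, \tag{4}$$

we construct a simple graph $F$ and a set $L$ of further edges, called **links**.

For $i\in I$ and $j\in J_i$, list the patterns containing $(i,j)$ in any order as

$$w_{ij}^1,\dots,w_{ij}^{\ell_{ij}},$$

where $\ell_{ij}=0$ is allowed. For fixed $i$, the $s$ lists are pairwise disjoint. Hence $\sum_j\ell_{ij}\le h$.

The node set is the disjoint union of $W$, a set $Q_i$ for each $i\in I$, and a set $R$. The set $Q_i$ consists of the nodes

$$q_{ij}^0,\ q_{ij}^1,\dots,q_{ij}^{\ell_{ij}}\qquad (j\in J_i)$$

and $h-\sum_j\ell_{ij}$ **spare** nodes. Thus $|Q_i|=h+s$.

The graph $F$ has the following edges:

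- all edges inside $R$, and all edges inside each $Q_i$;
- the edges $w_{ij}^a q_{ij}^a$ for $1\le a\le\ell_{ij}$;
- one edge from each spare node to $R$;
- $h-s$ edges from each node of $W$ to $R$.

For each pair $(i,j)$, the **chain** $C_{ij}$ consists of the links

$$w_{ij}^a\,q_{ij}^{a-1}\quad(1\le a\le\ell_{ij})\qquad\text{and}\qquad r_{ij}\,q_{ij}^{\ell_{ij}},$$

where $r_{ij}\in R$. The set $L$ is the union of all chains.

We choose $R$ so that the edges and links leaving $R$ have pairwise distinct ends in $R$, and so that $R$ contains $h+s$ further nodes. One of these further nodes is the root $r$.

The graph $F+L$ is simple. Every node $w\in W$ has exactly $h$ neighbours in $F$. It is incident with exactly $s$ links, one from $C_{ij}$ for each $(i,j)\in w$. All its neighbours lie outside $W$, and $r$ is not among them.

Every link has exactly one end in $\bigcup_iQ_i$. A link directed towards this end is **inward**, and a link directed away from it is **outward**. In particular, the inward links at a node $w\in W$ leave $w$. An inward (outward) chain is a chain with all its links directed inward (outward).

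### 3.2 Connectivity of the construction

The first lemma says that whole chains raise the connectivity.

**Lemma 3.1.** *Let $0\le c\le s$. Let $D$ consist of $\overleftrightarrow F$ and a subset of $\overleftrightarrow L$. Suppose that*

*(i) for each $i\in I$, the digraph $D$ contains at least $c$ of the chains $C_{ij}$ directed inward and at least $c$ of them directed outward;*

*(ii) each node of $W$ is entered by at least $c$ links of $D$ and left by at least $c$ links of $D$.*

*Then $D$ is $(h+c)$-connected. In particular, $F$ is $(k-1)$-connected and $F+L$ is $(k-1+s)$-connected.*

**Proof.** Fix $i\in I$ and choose $c$ inward chains $C_{ij}$ contained in $D$. We describe $h+c$ pairwise node-disjoint paths from $R$ to $Q_i$.

- For each spare node of $Q_i$, take its edge from $R$.
- For each node $w_{ij}^a$, start with an edge from $R$ to $w_{ij}^a$, which exists because $h>s$. Continue along the link to $q_{ij}^{a-1}$ if $C_{ij}$ was chosen, and along the edge of $F$ to $q_{ij}^a$ otherwise.
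- For each chosen chain, take the link from $r_{ij}$ to $q_{ij}^{\ell_{ij}}$.

The first two items give $h$ paths and the third gives $c$. Their ends in $R$ are distinct by construction, and so are their nodes in $W$. For a chosen chain, the ends in $Q_i$ are $q_{ij}^0,\dots,q_{ij}^{\ell_{ij}}$. For any other chain they are $q_{ij}^1,\dots,q_{ij}^{\ell_{ij}}$. So the paths are disjoint. In the same way, the outward chains give $h+c$ disjoint paths from $Q_i$ to $R$.

Let $Z$ be a set of fewer than $h+c$ nodes. The sets $R-Z$ and $Q_i-Z$ are nonempty and induce complete digraphs. For each $i$, one of the paths in each direction avoids $Z$. Hence all nodes outside $W\cup Z$ lie in one strong component of $D-Z$.

By (ii), each node of $W-Z$ has at least $h+c$ in-neighbours and at least $h+c$ out-neighbours, all outside $W$. It therefore lies in the same strong component.

For the last statement, take $c=0$ with $D=\overleftrightarrow F$, and $c=s$ with $D=\overleftrightarrow F+\overleftrightarrow L$. •

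Let $G$ be the graph obtained from $F+L$ by replacing every edge of $F$ by $2s$ parallel edges. The links are not multiplied. The second lemma gives the obstruction: each $Q_i$ needs all the links from $W$ on one of its chains, and these demands exhaust some node of $W$.

**Lemma 3.2.** *Suppose that the pattern system is unavoidable. Let $D_1$ and $D_2$ be spanning subgraphs of $\overleftrightarrow G$ such that $D_1$ is rooted $k$-connected from $r$ and $D_2$ is rooted $k$-connected to $r$. Then $D_1$ and $D_2$ have an inward link in common.*

**Proof.** Fix $i\in I$. We claim that there is a $j\in J_i$ such that

$$D_1\text{ contains the inward link from } w_{ij}^a \text{ to } q_{ij}^{a-1}\text{ for every } 1\le a\le \ell_{ij}. \tag{5}$$

Suppose not. For each $j\in J_i$ choose an index $a_j$, with $1\le a_j\le\ell_{ij}$, whose inward link is missing from $D_1$. Define a bi-set $X$ by

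$$X_I=\{q_{ij}^a: j\in J_i,\ 0\le a<a_j\},\qquad X_O=Q_i\cup\{w_{ij}^a: j\in J_i,\ 1\le a<a_j\}.$$

Then $X_I\neq\emptyset$, $r\notin X_O$, and

$$\mu(X)=(h+s)-\sum_j a_j+\sum_j(a_j-1)=h=k-1.$$

Consider the edges of $G$ at a node $q_{ij}^a\in X_I$. Its edges from $F$ lead into $Q_i$ or, when $a\ge1$, to $w_{ij}^a\in X_O$. Its only link leads to $w_{ij}^{a+1}$, which belongs to $X_O$ unless $a+1=a_j$. So the only edges of $G$ between $X_I$ and $V-X_O$ are the $s$ chosen links. None of them belongs to $D_1$ with the inward direction. Hence $\varrho_{D_1}(X)=0$, contradicting Proposition 2.1. This proves the claim.

For each $i$, let $\alpha(i)$ be an index $j$ satisfying (5). The selection $\alpha$ contains some pattern $w\in W$. By (5), all $s$ inward links leaving $w$ belong to $D_1$.

The digraph $D_2$ contains $k$ openly disjoint paths from $w$ to $r$. Since $w$ is not adjacent to $r$, their second nodes are distinct. As $w$ has only $k-1$ neighbours in $F$, one of these paths starts with a link. This link is inward and belongs to both digraphs. •

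### 3.3 Failure of the cut condition

Consider the pattern system in which $I=J_i=\{1,\dots,s\}$ and $W$ consists of all $s^s$ patterns. It is unavoidable, and (4) holds for every $k>s^s$. We first record what this gives for simple graphs.

**Theorem 3.3.** *Let $s\ge 2$ and $k>s^s$. There are a $(k-1)$-connected graph $F$ and a set $L$ of new edges such that $F+L$ is simple and $(k-1+s)$-connected, but*

*(a) there is no orientation $\vec L$ of $L$ for which $\overleftrightarrow F+\vec L$ is $k$-connected;*

*(b) there are no disjoint sets $L_1,L_2\subseteq L$ for which both $F+L_1$ and $F+L_2$ are $k$-connected.*

**Proof.** Use the construction for the system above. The connectivity statements are given by Lemma 3.1.

For (a), apply Lemma 3.2 to $\overleftrightarrow F+\vec L$ and its reverse. For (b), apply it to the digraphs obtained by directing $F+L_1$ and $F+L_2$ both ways. In each case the two digraphs have no directed link in common, a contradiction. •

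We can now prove the main result. Its case $m=0$ is statement (A).

**Theorem 3.4.** *Let $t\ge2$ and $m\ge0$ be integers, put $s=t(m+1)$, and let $k>s^s$. There is a $(t(k+m),t)$-connected graph $G$, with parallel edges, and a node $r$ such that*

*(a) no orientation of $G$ is rooted $k$-connected from $r$;*

*(b) $G$ has no two edge-disjoint $k$-connected spanning subgraphs;*

*(c) $\overleftrightarrow G$ has no two edge-disjoint spanning subgraphs of which one is rooted $k$-connected from $r$ and the other is rooted $k$-connected to $r$.*

*In particular, $G$ has no $k$-connected orientation, and $\overleftrightarrow G$ has no two edge-disjoint $k$-connected spanning subgraphs.*

**Proof.** Take the graph $G$ belonging to the system above. It has more than $k+m$ nodes. We must show that every nontrivial bi-set $X$ satisfies

$$d_G(X)\ge t\,(h+m+1-\mu(X)). \tag{6}$$

Suppose first that $\mu(X)=h-x$ with $x\ge1$. Since $F$ is $h$-connected, Proposition 2.1 gives $d_F(X)\ge x$. Hence

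$$d_G(X)\ge 2sx\ge s+tx=t(m+1+x).$$

Suppose next that $\mu(X)=h+x$ with $x\ge0$. Since $F+L$ is $(h+s)$-connected,

$$d_G(X)\ge d_{F+L}(X)\ge s-x\ge t(m+1-x).$$

This proves (6).

Part (c) follows from Lemma 3.2. An orientation of $G$ and its reverse are edge-disjoint subgraphs of $\overleftrightarrow G$, so (c) implies (a). Edge-disjoint subgraphs of $G$ remain edge-disjoint when directed both ways, so (c) implies (b). •

### 3.4 Hardness of approximation

Theorem 3.4 rules out one kind of criterion. Since the pattern system can be chosen freely, the same construction also rules out polynomial-time approximate criteria, unless P = NP.

A colouring of the nodes of a hypergraph with $q$ colours is **rainbow** if every hyperedge contains all $q$ colours. A hypergraph is **2-colourable** if it has a rainbow colouring with two colours. We use the following consequence of the main theorem of [10].

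**Theorem 3.5** (Guruswami and Lee). *For every fixed $q\ge2$, it is NP-hard to distinguish $2q$-uniform hypergraphs that have a rainbow colouring with $q$ colours from those that are not 2-colourable.*

**Theorem 3.6.** *Let $p\ge1$ be fixed. Given an integer $k$ and a $(4pk,4p)$-connected graph $G$, possibly with parallel edges, it is NP-hard to distinguish between the following cases.*

*(a) $G$ has $p$ edge-disjoint spanning subgraphs, each of which has a $k$-connected orientation.*

*(b) $G$ has no $k$-connected orientation, and neither $G$ nor $\overleftrightarrow G$ has two edge-disjoint $k$-connected spanning subgraphs.*

**Proof.** Apply Theorem 3.5 with $q=2p$. Let $H$ be an $s$-uniform hypergraph, where $s=4p$.

Let $I$ be the set of hyperedges of $H$, and put $J_i=i$ for $i\in I$. For every hyperedge $e$ and every injective map $\varphi:e\to I$ with $u\in\varphi(u)$ for all $u\in e$, include in $W$ the pattern

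$$\{(\varphi(u),u):u\in e\}.$$

There are at most $|I|^{s+1}$ patterns. Choose the least $k$ satisfying (4) and construct $G$. Since $s$ is fixed, this takes polynomial time. The proof of (6), with $t=s$ and $m=0$, applies to every pattern system. It shows that $G$ is $(sk,s)$-connected.

Suppose that $H$ is not 2-colourable, and let $\alpha$ be any selection. The set $S=\{\alpha(i):i\in I\}$ meets every hyperedge. It must therefore contain some hyperedge $e$, for otherwise $S$ and its complement would form a 2-colouring. For each $u\in e$ choose $\varphi(u)\in I$ with $\alpha(\varphi(u))=u$. The map $\varphi$ is injective, and $\alpha$ contains the corresponding pattern. So the system is unavoidable. Lemma 3.2 gives (b), as in the proof of Theorem 3.4.

Suppose now that $H$ has a rainbow colouring with colours $1,\dots,2p$. Give every link of the chain $C_{iu}$ the colour of $u$. For each $i\in I$ there is a chain $C_{iu}$ of every colour. The links at a pattern arising from $e$ carry the colours of the nodes of $e$. Hence every node of $W$ is incident with a link of every colour.

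For $1\le b\le p$, let $G_b$ consist of the links of colours $2b-1$ and $2b$, together with two copies of every edge of $F$. There are enough copies to make these subgraphs edge-disjoint. Direct the two copies of each edge of $F$ oppositely. Direct the links of colour $2b-1$ inward and those of colour $2b$ outward. By Lemma 3.1 with $c=1$, this orientation of $G_b$ is $k$-connected. Hence (a) holds. •

**Corollary 3.7.** *Let $k$ be part of the input and allow parallel edges. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates within a constant factor the maximum number of edge-disjoint $k$-connected spanning subgraphs of a graph, or of a digraph.*

**Proof.** For both $G$ and $\overleftrightarrow G$, this maximum is at least $p$ in case (a) and at most 1 in case (b). The constant $p$ is arbitrary. •

## 4 Orientations of mixed graphs

A **mixed graph** consists of a digraph $D$ and a set $E$ of undirected edges on the same node set. The task is to orient $E$.

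For edge-connectivity, a factor of 2 is again sufficient. If $d_E(X)\ge2(k-\varrho_D(X))$ for every nonempty proper node set $X$, then $E$ has an orientation that makes $D$ $k$-edge-connected. This follows from the integrality of submodular flow polyhedra; see [7]. The corresponding condition for node-connectivity, with factor $t$, is

$$d_E(X)\ge t\,\bigl(k-\mu(X)-\varrho_D(X)\bigr)\quad\text{for every nontrivial bi-set }X. \tag{7}$$

Here the lower bound on $t$ is polynomial in $k$. We arrange the undirected edges in a $t\times t$ array. One part of the digraph needs a whole row of the array, and another part needs a whole column in the opposite direction.

**Theorem 4.1.** *Let $t\ge1$ and $k>2t^2$. There are a $(k-1)$-connected digraph $D$ without parallel edges, a node $r$, and a matching $E$ of $t^2$ undirected edges with the following properties.*

*(a) The digraph $D+\overleftrightarrow E$ is $(k-1+t)$-connected, and (7) holds.*

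*(b) There is no orientation $\vec E$ of $E$ for which $D+\vec E$ is rooted $k$-connected from $r$.*

**Proof.** Put $h=k-1\ge 2t^2$. The node set is the disjoint union of

$$P=\{p_{ij}:1\le i\le t,\ 1\le j\le t+1\},\qquad Q=\{q_{ij}:1\le i\le t+1,\ 1\le j\le t\}$$

and a set $R$. The set $R$ consists of two disjoint sets $R_P$ and $R_Q$ of size $h-t^2$ each, and further nodes $a_1,\dots,a_t,b_1,\dots,b_t,r$. Thus $|R|>h+t$ and $|R_P|=|R_Q|\ge t^2$.

The digraph $D$ has the following edges:

- all directed edges inside each of $P$, $Q$ and $R$;
- all edges from $P\cup Q$ to $R$, from $R_P$ to $P$, and from $R_Q$ to $Q$;
- the edges from $q_{ij}$ to $p_{i,j+1}$ and from $p_{ij}$ to $q_{i+1,j}$, for $1\le i,j\le t$;
- the edges from $a_i$ to $p_{i,t+1}$ and from $b_j$ to $q_{t+1,j}$, for $1\le i,j\le t$.

Let $E=\{p_{ij}q_{ij}:1\le i,j\le t\}$.

To prove the connectivity statements, let $(D',c)$ be either $(D,0)$ or $(D+\overleftrightarrow E,t)$. Let $Z$ be a set of fewer than $h+c$ nodes. The set $R-Z$ is nonempty and induces a complete digraph, and every other node has an edge into it. By the symmetry between $P$ and $Q$, it suffices to show that each node of $P-Z$ is reachable from $R-Z$ in $D'-Z$.

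This is clear if $R_P\not\subseteq Z$. Otherwise $|Z-R_P|<t^2+c$. We exhibit $t^2+c$ disjoint paths from $R-R_P$ to $P$ that avoid $R_P$.

- If $c=0$, go from distinct nodes of $R_Q$ to the nodes $q_{ij}$ with $i,j\le t$, and from $q_{ij}$ to $p_{i,j+1}$.
- If $c=t$, go from distinct nodes of $R_Q$ to the same nodes $q_{ij}$, and from $q_{ij}$ to $p_{ij}$. Add the $t$ edges from $a_i$ to $p_{i,t+1}$.

One of these paths avoids $Z$. Since $P$ induces a complete digraph, every node of $P-Z$ is reachable. Hence $D$ is $h$-connected and $D+\overleftrightarrow E$ is $(h+t)$-connected.

By Proposition 2.1, every nontrivial bi-set $X$ satisfies

$$\varrho_D(X)+\mu(X)\ge k-1\qquad\text{and}\qquad d_E(X)+\varrho_D(X)+\mu(X)\ge k-1+t.$$

So the right-hand side of (7) is positive only when the first inequality is tight. In that case it equals $t$, and the second inequality gives $d_E(X)\ge t$. This proves (a).

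For (b), suppose that $D+\vec E$ is rooted $k$-connected from $r$. We claim that, for some $i$, all edges $p_{i1}q_{i1},\dots,p_{it}q_{it}$ are directed towards $P$.

Otherwise, for each $i$ choose $j_i\le t$ such that $p_{ij_i}q_{ij_i}$ is directed towards $Q$. Define

$$X_I=\{p_{ij}:i\le t,\ j\le j_i\},\qquad X_O=P\cup R_P\cup\{q_{ij}:i\le t,\ j<j_i\}.$$

Then $X_I\neq\emptyset$, $r\notin X_O$, and

$$\mu(X)=(h-t^2)+\sum_{i=1}^t(t+1-j_i)+\sum_{i=1}^t(j_i-1)=h.$$

An edge of $D$ with head $p_{ij}\in X_I$ has its tail in $P\cup R_P$ or, when $j\ge2$, at $q_{i,j-1}\in X_O$. The edge of $E$ at $p_{ij}$ has its other end in $X_O$ if $j<j_i$, and it leaves $p_{ij}$ if $j=j_i$. Thus $\varrho_{D+\vec E}(X)=0$, contradicting Proposition 2.1. This proves the claim.

By symmetry, there is a $j$ such that all edges $p_{1j}q_{1j},\dots,p_{tj}q_{tj}$ are directed towards $Q$. The edge $p_{ij}q_{ij}$ is then directed both ways, which is impossible. •

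A bound of order $\sqrt k$ also occurs in the work of Aazami, Cheriyan and Laekhanukit [1], who constructed highly fractional extreme points of the cut relaxation for $k$-connected subgraphs. Their example obstructs a particular rounding method. In Theorem 4.1, no integral solution exists at all.

## 5 Conclusion

For edge-connectivity, a constant factor in the cut condition suffices for orienting graphs and mixed graphs and for packing spanning subgraphs. We have shown that for node-connectivity the factor must grow with $k$. It must be at least $(1-o(1))\ln k/\ln\ln k$ for the orientation and packing problems of Theorem 3.4, and of order at least $\sqrt k$ for orientations of mixed graphs. Both constructions exploit a feature that ordinary cuts lack: a node in the wall of one bi-set may have an unmet requirement of its own.

Several questions are not settled here. We prove no matching upper bounds. Our value of $k$ grows with $t$, so a sufficient factor depending on $k$ is not excluded. Theorems 3.4 and 3.6 use parallel edges, and a constant in (1) may still suffice for simple graphs. Finally, the examples have node-connectivity below $2k$. They therefore do not decide the conjecture that every $2k$-connected graph has a $k$-connected orientation [14]. Nor do they decide whether every digraph of sufficiently high node-connectivity has two edge-disjoint $k$-connected spanning subgraphs.
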